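\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.05in]{geometry}

\newtheorem{definition}{\sc Definition}[section]
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{\sc Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{On the Number of Stable Flows in Networks with Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stable flows in the linear networks of Lin and Nguyen: simple capacitated digraphs in which each of $n$ agents ranks its edges and multiplies its inflow by a gain. A marriage market has only $2^{O(n)}$ stable matchings. In contrast, we show that the maximum number of isolated stable flows is $n^n2^{\pm O(n)}$. It is still $n^{\Theta(n)}$ if every gain is $1$ or $a$, for any fixed positive $a\neq1$. If capacities lie in $[1,H]$ and gains in $[1/H,H]$, with $H$ above an absolute constant, it is $\min\{H,n\}^{\Theta(n)}$. Our upper bound yields an algorithm that finds a minimum cost stable flow in time $\min\{H,n\}^{O(n)}$, up to a polynomial factor. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor, both for every large fixed $H$ and for $H=n$. Under the same hypothesis, time $n^{\Omega(n)}$ is needed when every gain is $1$ or a fixed positive rational $a\neq1$.
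\end{abstract}

\section{Introduction}

Every marriage market has a stable matching \citep{gs}, and some have exponentially many. \citet{knuth} asked how many there can be. Of the $n!$ ways to match $n$ men with $n$ women, only $2^{O(n)}$ can be stable in the same market, as \citet{kow} proved four decades later. The stable outcomes are also well organized. A cheapest one can be found in polynomial time, and this remains true in the stable flow model of \citet{fleiner}, where agents trade along the edges of a network and obey Kirchhoff's law.

Firms in a supply chain transform goods and lose some of them. To model this, \citet{ln} let the outflow of an agent be a linear, truncated linear, or monotone piecewise linear mapping of its inflow. They showed that a stable flow exists, that one can be found in polynomial time, and that finding a cheapest one is NP-hard. These results do not say how large the set of stable flows can be, or how long it takes to search it. With $n$ agents, one can always guess where each agent stops in its preference list and solve $n^{O(n)}$ linear programs. The marriage market suggests that most of these guesses are unnecessary.

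We show that this suggestion is wrong, already for linear mappings. An acyclic network with three layers can have $n!/3^n$ isolated stable flows, which matches the number of guesses up to a factor $2^{O(n)}$. Large gains are not needed for such growth. For instance, if every agent either obeys Kirchhoff's law or loses exactly one percent of its inflow, there can be $n^{(1/2-o(1))n}$ isolated stable flows. Under the Exponential Time Hypothesis (ETH), finding a cheapest stable flow in such a network takes time $n^{\Omega(n)}$.

A simply exponential bound does survive when gains and capacities are both bounded. If capacities lie in $[1,H]$ and gains in $[1/H,H]$, where $H\geq2$, then $H^{O(n)}$ guesses suffice, however long the preference lists are. For $H$ above an absolute constant, the maximum number of isolated stable flows is therefore $\min\{H,n\}^{\Theta(n)}$. Under ETH, the same expression is the complexity of the minimum cost problem, for every large fixed $H$ and for $H=n$.

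The rest of the paper proceeds as follows. After the related work, section~\ref{sec2} gives the model and describes stable flows by cutoffs.

In section~\ref{sec3}, we construct networks in which arbitrary permutations are stable, first with a gain that depends on $n$ and then with any fixed gain other than $1$.

In section~\ref{sec4}, we prove the upper bound for bounded gains and capacities.

In section~\ref{sec5}, we turn to costs. The upper bound gives an algorithm, and the fixed-gain construction gives matching lower bounds under ETH.

\subsubsection*{Related Work}

\citet{fleiner} reduced stable flows under Kirchhoff's law to stable allocations, over which \citet{dm} optimize in polynomial time. \citet{ds} added multipliers to stable allocations and proved, using subset sum, that the minimum cost problem becomes NP-hard. \citet{ln} transferred this result to flows. These two papers are the closest to ours. We are not aware of an earlier superexponential lower bound for linear networks, on either the number of solutions or the running time.

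For stable marriage, the construction of \citet{il} has $\Omega(2.28^n)$ stable matchings when $n$ is a power of two. The base in the upper bound of \citet{kow} was lowered to $3.55$ by \citet{pp}, and below $3$ by \citet{kwy}. The first two of these upper bounds count downsets of the rotation poset. We use no rotations, and our constants are far worse. We share with Palmer and P\'alv\"olgyi the idea of revealing the outcomes of randomly chosen agents. We combine it with the exhaustive sampling of \citet{akk}, and with the repeated shrinking of a set of candidates as in \citet{kw}.

Cutoffs are a standard description of stable outcomes \citep{al}. For flows they appear as the pointers of \citet{cm}, and implicitly in the Scarf formulation of \citet{ln}. Lower bounds of the form $2^{\Omega(n\log n)}$ under ETH were developed by \citet{lms}, \citet{socala} and \citet{cygan}. From them we take the plan of grouping Boolean variables and storing an assignment in permutations. Our task is to make stability enforce those permutations.

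\section{Preliminaries}\label{sec2}

\subsection{Stable Flow in Linear Networks}

We write $[k]=\{1,\dots,k\}$, and logarithms are binary. A \emph{linear network} has a simple digraph $G=(V\cup\{s,t\},E)$ with positive capacities $c(e)$. No edge enters $s$ or leaves $t$, and every vertex lies on a walk from $s$ to $t$. Each $v\in V$ has a \emph{gain} $a_v>0$, a strict ranking of its incoming edges, and a strict ranking of its outgoing edges. The number of vertices always means $n=|V|$. For rational data, $L$ is the length of the input.

A \emph{flow} is a vector $f$ with $0\leq f(e)\leq c(e)$ for all $e\in E$ and
\begin{equation}\label{law}
\sum_{vu\in E}f(vu)=a_v\sum_{uv\in E}f(uv)\qquad\text{for all }v\in V.
\end{equation}
An edge is \emph{used} if $f(e)>0$, \emph{unsaturated} if $f(e)<c(e)$, and \emph{partial} if it is both.

\begin{definition}\label{defstable}
A walk $(v_1,\dots,v_h)$, $h\geq2$, of unsaturated edges {\bf blocks} $f$ if:
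\begin{enumerate}
\item $v_1=s$, or $v_1$ prefers $v_1v_2$ to a used outgoing edge.
\item $v_h=t$, or $v_h$ prefers $v_{h-1}v_h$ to a used incoming edge.
\end{enumerate}
A flow is {\bf stable} if no walk blocks it. A stable flow is {\bf isolated} if some neighborhood of it in $\mathbb R^E$ contains no other stable flow.
\end{definition}

This is the stability notion of \citet{ln} for linear mappings, since a nonzero amount can be routed along a walk exactly when all its edges are unsaturated. Our lower bounds therefore also apply to their truncated linear and piecewise linear networks. We count isolated stable flows because a network may have a continuum of stable flows even under Kirchhoff's law.

\begin{definition}
A linear network has {\bf height} at most $H$ if all capacities lie in $[1,H]$ and all gains lie in $[1/H,H]$.
\end{definition}

Two operations will be useful. Reversing all edges, exchanging $s$ and $t$, and inverting all gains leaves the set of stable flows unchanged. Gluing two networks at $s$ and at $t$ gives the product of their sets of stable flows. In particular, we can increase $n$ without changing the count by adding paths $(s,v,t)$ with unit capacities and gain.

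\subsection{Cutoffs}

A \emph{profile} $r$ declares each $v\in V$ to be \emph{pushing} or \emph{pulling}. The \emph{list} of $v$ consists of its outgoing edges in the first case and its incoming edges in the second, from best to worst. The profile also gives $v$ an integer \emph{cutoff} $r_v$ between $0$ and the length of its list. Lists have length at most $n$, so there are at most $(2n+2)^n$ profiles.

Vertex $v$ \emph{admits} all its incident edges except those in positions greater than $r_v$ in its list. The terminals admit all their edges. An edge is \emph{active} if both ends admit it. If $r_v>0$, the edge in position $r_v$ is the \emph{marginal} edge of $v$.

\begin{definition}
The {\bf cell} of a profile is the polytope of flows that are zero on all inactive edges and saturate every active edge that is marginal for neither end.
\end{definition}

\begin{lemma}\label{cells}
A flow is stable if and only if it lies in a cell. For a stable flow, the profile can be chosen so that every marginal edge is active.
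\end{lemma}

\begin{proof}
Say that $v$ \emph{holds} $e$ if $e$ is in the list of $v$ in a position at least $r_v$. A flow lies in the cell exactly when it is zero on inactive edges and each unsaturated edge is held by one of its ends.

Suppose that $(v_1,\dots,v_h)$ blocks a flow in a cell. A vertex that holds $e$ uses no later edge of its list. So $v_1$ does not hold $v_1v_2$, and $v_2$ must hold it. Then $v_2$ is pulling and holds no outgoing edge. Continuing along the walk, we find that $v_h$ holds $v_{h-1}v_h$. This contradicts point~2 of Definition~\ref{defstable}.

Conversely, let $f$ be stable. Call an edge \emph{offered} if it ends a walk of unsaturated edges that satisfies point~1. Make $v$ pulling if an offered edge enters it, and pushing otherwise. Let $r_v$ be the position of the last used edge of its list, or $0$ if there is none. Then used edges are active and marginal edges are used.

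Let $uv$ be unsaturated. If it is offered, stability implies that $v\neq t$ and that $v$ uses no worse incoming edge, so $v$ holds it. If it is not offered, then $u\neq s$, $u$ is pushing, and $u$ uses no worse outgoing edge, so $u$ holds it.
\end{proof}

Cells are convex, so a cell that contains an isolated stable flow contains nothing else. Hence there are at most $(2n+2)^n$ isolated stable flows.

\begin{lemma}\label{isolated}
Let $f$ be a stable flow with $n$ partial edges. If no other flow agrees with $f$ on all the remaining edges, then $f$ is isolated.
\end{lemma}

\begin{proof}
In a cell containing $f$, every partial edge of $f$ is marginal. There are at most $n$ marginal edges, so all remaining edges are constant on the cell, and the cell is $\{f\}$. The cells that do not contain $f$ are finitely many closed sets.
\end{proof}

\section{Networks with Many Stable Flows}\label{sec3}

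Both constructions rest on one observation. Suppose that $k$ sellers rank $k$ buyers in the same order, and that the marginal edges of the sellers go to distinct buyers. Then exactly $k-j$ sellers go past buyer $j$, \emph{whichever permutation the marginal edges form}. A fixed capacity can cancel this constant, after which buyer $j$ responds only to the amount on one marginal edge.

\subsection{A Three-Layer Network}

\begin{theorem}\label{three}
For $k\geq2$ and $n=3k$, there is an acyclic linear network with $n$ vertices, height at most $(k+2)^4$, and all gains at most $1$, that has at least $(k!)^3\geq n!/3^n$ isolated stable flows.
\end{theorem}

\begin{proof}
Let $R=k+2$, and let $i,j,l$ range over $[k]$. The network is as follows.
\begin{enumerate}
\item Create vertices $x_i$ and $z_j$ with gain $1$, and $y_l$ with gain $R^{-3}$.
\item Set $c(x_iy_l)=R^2$, $c(x_iz_j)=R$ and $c(y_lz_j)=1$.
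\item Set $c(sx_i)=R^2(k-i+1)-R$, $c(sy_l)=R^3(k-l)+R^2$ and $c(z_jt)=R(k-j+1)-1$.
\item From best to worst, $x_i$ ranks its buyers as $y_1,\dots,y_k,z_1,\dots,z_k$. Vertex $y_l$ ranks its sellers as $s,x_1,\dots,x_k$, and $z_j$ ranks its sellers as $x_1,\dots,x_k,y_1,\dots,y_k$.
\end{enumerate}
Here and below, rankings that are not specified are arbitrary.

Take any permutations $\alpha,\beta,\gamma$ of $[k]$. Let $x_i$ push, with marginal edge $x_iz_{\alpha(i)}$. Let $z_j$ and $y_l$ pull, with marginal edges $y_{\beta(j)}z_j$ and $x_{\gamma(l)}y_l$. These $3k$ edges are distinct and active. Denote the fractions of capacity used on $x_{\alpha^{-1}(j)}z_j$, on $y_lz_{\beta^{-1}(l)}$ and on $x_iy_{\gamma^{-1}(i)}$ by $\theta_j$, $\phi_l$ and $\psi_i$. The cell fixes all other edges. Equation~\eqref{law} at $z_j$, $y_l$ and $x_i$ reads
\begin{align*}
R(k-j+\theta_j)+\beta(j)-1+\phi_{\beta(j)}&=c(z_jt),\\
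R^{-3}\bigl(c(sy_l)+R^2(\gamma(l)-1+\psi_{\gamma(l)})\bigr)&=k-l+\phi_l,\\
c(sx_i)&=R^2(k-i+\psi_i)+R(\alpha(i)-1+\theta_{\alpha(i)}).
\end{align*}
Equivalently,
\[
\theta_j=1-\frac{\beta(j)+\phi_{\beta(j)}}R,\qquad
\phi_l=\frac{\gamma(l)+\psi_{\gamma(l)}}R,\qquad
\psi_i=1-\frac{\alpha(i)+\theta_{\alpha(i)}}R.
\]
The right sides define a contraction of $\mathbb R^{3k}$ in the maximum norm, and it maps $[0,1]^{3k}$ into $(0,1)^{3k}$. So the system has exactly one solution, and in it all $3k$ marginal edges are partial. By Lemmas~\ref{cells} and~\ref{isolated}, this is an isolated stable flow. Its partial edges determine $(\alpha,\beta,\gamma)$.
\end{proof}

\subsection{From Large Gains to a Fixed Gain}\label{seccascade}

\begin{theorem}\label{fixed}
Fix $a>0$ with $a\neq1$. As $n\to\infty$, there are acyclic linear networks with $n$ vertices and all gains in $\{1,a\}$ that have at least $n^{(1/2-o(1))n}$ isolated stable flows. If $a$ is an integer, the capacities and these flows are integral.
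\end{theorem}

Replacing each $y_l$ in Theorem~\ref{three} by a path of vertices of gain $a$ would multiply $n$ by $\Theta(\log k)$ and leave only $2^{O(n)}$ of the flows we counted. We therefore let many permutations share the same amplifying paths, each at its own scale. We call the resulting network a \emph{cascade}.

By reversal, we may assume $a>1$. Take integers $k,\sigma\geq2$ and $m,\ell\geq1$ such that $\Gamma=a^\ell\geq(k+1)^2+1$. Put $\sigma_g=\sigma(k\Gamma)^{m-g}$ for $0\leq g\leq m$, and $D=4k\sigma_0$. For $i,j\in[k]$, the vertices are
\[
x_{g,i}\ \ (0\leq g\leq m),\qquad y_{g,j}\ \ (1\leq g\leq m),\qquad u_{i,0},\dots,u_{i,\ell},\qquad z_i.
\]
There are $k(2m+\ell+3)$ of them. The vertices $u_{i,1},\dots,u_{i,\ell}$ have gain $a$, and all others have gain $1$. We call $g\in[m]$ a \emph{stage}.

A \emph{tap} at $(g,i)$ is specified by a \emph{ceiling} $M$, weights $w(1),\dots,w(k)\in[1,M-1]$, and two distinct \emph{heads} $v,v'$. For every $j$, it has an \emph{early} edge $y_{g,j}v$ of capacity $w(j)$ and a \emph{late} edge $y_{g,j}v'$ of capacity $M-w(j)$. The edges of the cascade are as follows, for all $g\in[m]$ and $i,j\in[k]$.
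\begin{enumerate}
\item Set $c(x_{g-1,i}y_{g,j})=(\Gamma-1)\sigma_g$ and $c(y_{g,j}x_{g,i})=\sigma_g$.
\item Create edges to $t$, called \emph{drains}. Set $c(y_{g,j}t)=(k-j)(\Gamma-1)\sigma_g$ for $j<k$. Set $c(x_{g,i}t)=(k-i)\sigma_g+1$ for $g<m$, and $c(x_{m,i}t)=k\sigma_m$.
\item Create a tap at $(g,i)$ with ceiling $(k+1)\sigma_g$, weights $w(j)=j\sigma_g$, and heads $u_{i,0},u_{i,1}$.
\item Create the path $(u_{i,0},\dots,u_{i,\ell},z_i,t)$ and the edge $x_{0,i}z_i$, with all capacities $D$.
\item Create $sx_{0,i}$, with a capacity $C_i$ given by Lemma~\ref{cascade}.
\end{enumerate}
The preferences are as follows.
\begin{enumerate}
\item Every drain is the first choice of its tail. The edge $x_{0,i}z_i$ is the first choice of $x_{0,i}$ and the last choice of $z_i$.
\item Next, $x_{g-1,i}$ ranks $y_{g,1},\dots,y_{g,k}$ in this order.
\item After its drain, if it has one, $y_{g,j}$ ranks the following for $i=1,\dots,k$ in turn: its early edges in the taps at $(g,i)$, its edge to $x_{g,i}$, and its late edges in the taps at $(g,i)$.
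\end{enumerate}

A tap reads one entry of a permutation $\pi_g$. Suppose that, for every $i$, the vertex $y_{g,\pi_g(i)}$ saturates the outgoing edges ranked above its edge to $x_{g,i}$ and uses none ranked below it. For a tap at $(g,i)$, exactly $k-i$ vertices then saturate both their edges, and $y_{g,\pi_g(i)}$ saturates only its early edge. So the total flow in the tap is
\begin{equation}\label{tap}
w(\pi_g(i))+(k-i)M.
\end{equation}

For a sequence $\pi=(\pi_1,\dots,\pi_m)$ of permutations, \emph{lane} $i$ is the path
\[
u_{i,0},\ \dots,\ u_{i,\ell},\ z_i,\ x_{0,i},\ y_{1,\pi_1(i)},\ x_{1,i},\ \dots,\ y_{m,\pi_m(i)},\ x_{m,i},\ t,
\]
which traverses $x_{0,i}z_i$ backwards. The lanes partition the nonterminal vertices. In the profile $r^\pi$, the vertices $z_i$ pull, all others push, and the marginal edge of each vertex is the next edge of its lane.

By~\eqref{tap}, the taps deliver $\sum_g\sigma_g\pi_g(i)$, plus a constant, to lane $i$. The capacities are chosen so that this amount, amplified once by $\Gamma$, steers the lane through all $m$ stages. The next lemma makes this precise. It allows extra taps, which we need in section~\ref{sec5}.

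\begin{lemma}\label{cascade}
Consider a cascade, possibly with extra taps whose heads are pushing vertices outside it. Suppose that:
\begin{enumerate}
\item In each stage, the ceilings of the extra taps add up to at most $\sigma$.
\item At each $(g,i)$, the sum of the weights $w(j)$ of the extra taps does not depend on $j$.
\end{enumerate}
Then there are explicit numbers $C_i\in[1,5k\sigma_0]$ with the following property. For every $\pi$, if the edges off the lanes are set as $r^\pi$ prescribes, then the lane edges can be given partial values such that~\eqref{law} holds at every vertex of the cascade.
\end{lemma}

The proof is in Appendix~\ref{appA}, and Example~\ref{excascade} works through a small cascade.

\begin{proof}[Proof of Theorem~\ref{fixed}]
Take $\sigma=2$ and no extra taps. By Lemmas~\ref{cascade} and~\ref{cells}, each $\pi$ gives a stable flow whose partial edges are the lane edges, one for each vertex. Given the other edges, equation~\eqref{law} determines the edges of lane $i$ one after another, starting at $u_{i,0}$. So the flow is isolated by Lemma~\ref{isolated}, and we obtain $(k!)^m$ distinct isolated stable flows. If $a$ is an integer, the formulas in Appendix~\ref{appA} give integers.

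Let $k=\lfloor n/\log^2n\rfloor$, and take the least admissible $\ell$, which is $O(\log n)$. Let $m=\lfloor(n/k-\ell-3)/2\rfloor$, and pad the network to $n$ vertices. Then $km=(1/2-o(1))n$, and $(k!)^m\geq(k/e)^{km}=n^{(1/2-o(1))n}$.
\end{proof}

\section{Networks of Bounded Height}\label{sec4}

Theorem~\ref{fixed} shows that bounded gains do not imply a simply exponential bound. Example~\ref{exunit} shows that unit capacities do not imply one either. Bounding both is enough.

\begin{theorem}\label{upper}
There is an absolute constant $K$ such that, for every $H\geq2$, the set of stable flows of a linear network of height at most $H$ is the union of at most $H^{Kn}$ cells. For rational data, these cells can be listed deterministically in time $H^{Kn}L^{O(1)}$.
\end{theorem}

The proof is in Appendix~\ref{appB}, and we outline it here. Suppose that every cutoff is known up to $\Delta$ undecided edges. We guess the exact cutoffs of a sample of about $n\Delta^{-1/4}$ vertices. Since the graph is simple and the height is bounded, no neighbor has much influence on the balance of a vertex. So the sample estimates most balances to within $\Delta^{3/4}$.

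Equation~\eqref{law} then locates most cutoffs, but only among the edges that the other end admits. A double count deals with the edges that neither end admits. After guessing a few exceptional cutoffs, we have replaced $\Delta$ by $\Delta/16$. The numbers of bits guessed in successive rounds grow geometrically, and their sum is $O(n\log H)$.

\begin{corollary}\label{count}
The maximum number of isolated stable flows of a linear network with $n$ vertices is $n^n2^{\pm O(n)}$. For $n\geq6$ and $H\geq256$, the maximum over networks of height at most $H$ is $\min\{H,n\}^{\Theta(n)}$, with absolute constants.
\end{corollary}

\begin{proof}
The upper bounds follow from Lemma~\ref{cells} and Theorem~\ref{upper}. The first lower bound is Theorem~\ref{three} with padding. For the second, let $k=\min\{\lfloor H^{1/4}\rfloor-2,\lfloor n/3\rfloor\}\geq2$, and glue $\lfloor n/(3k)\rfloor\geq n/(6k)$ copies of the network of Theorem~\ref{three}. Since $k!\geq k^{k/2}$, this gives at least $k^{n/4}$ isolated stable flows.
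\end{proof}

\begin{remark}
A marriage market is a network of height $1$, and a cell contains at most $2^n$ flows with values in $\{0,1\}$. So Theorem~\ref{upper} contains the theorem of \citet{kow}, apart from the value of the base.
\end{remark}

\section{The Optimal Stable Flow Problem}\label{sec5}

In the \emph{optimal stable flow problem} of \citet{ln}, each edge has a price $p(e)\geq0$, and we ask whether some stable flow has cost $\sum_ep(e)f(e)$ within a given budget. Solving one linear program for each cell gives the following.

\begin{corollary}\label{algorithm}
In a linear network with rational data and height at most $H$, where $H\geq2$, a minimum cost stable flow can be found in time $\min\{H,n\}^{O(n)}L^{O(1)}$.
\end{corollary}

We use ETH in the form given by the sparsification lemma of \citet{ipz}: there is an $\varepsilon>0$ such that 3-SAT with $N$ clauses cannot be decided in time $O(2^{\varepsilon N})$.

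\begin{theorem}\label{hard}
Assume ETH. Consider the optimal stable flow problem on acyclic linear networks, with budget $0$ and only two edges of nonzero price.
\begin{enumerate}
\item For every positive rational $a\neq1$, there is a $\delta>0$ such that the instances with gains in $\{1,a\}$ cannot be solved in time $n^{\delta n}L^{O(1)}$.
\item There are absolute constants $\delta>0$ and $H_0$ such that, for every fixed $H\geq H_0$, the instances of height at most $H$ cannot be solved in time $H^{\delta n}L^{O(1)}$. The instances of height at most $n$ cannot be solved in time $n^{\delta n}L^{O(1)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appC}. Each stage of a cascade stores $\Theta(k\log k)$ Boolean variables on $O(k)$ vertices. Extra taps read them and check $\Theta(\log k)$ constraints at a time. Leaving the two priced edges empty forces these stages to contain permutations that pass all the checks.

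\begin{remark}
Since the budget is $0$, the same lower bounds hold for approximating the minimum cost within any factor.
\end{remark}

\section{Conclusion}

Allowing a single fixed gain other than $1$ gives networks with $n^{\Theta(n)}$ isolated stable flows. If that gain is rational and ETH holds, exhaustive search over cutoffs is optimal up to the constant in the exponent. For linear networks, bounding both gains and capacities restores simply exponential behavior.

We have not determined the constants in the exponents of the running times. For a fixed gain, the exponent of $n^n$ in the count is only known to lie between $1/2$ and $1$.

\appendix
\begin{center}{\bf\huge Appendix}\end{center}

\section{Proof of Lemma~\ref{cascade}}\label{appA}

Let $\kappa_{g,i}$ be the total capacity of the extra tap edges that $y_{g,j}$ ranks above $y_{g,j}x_{g,i}$. Each extra tap at $(g,i')$ with $i'<i$ contributes its ceiling, and each one at $(g,i)$ contributes its weight. By the two hypotheses, $\kappa_{g,i}$ does not depend on $j$ and is at most $\sigma\leq\sigma_g$. Define
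\[
C_i=D+\sum_{g=1}^m\Bigl(1+\kappa_{g,i}+\bigl((i-1)(k+2)-(\Gamma-1)-\Gamma(k-i)(k+1)\bigr)\sigma_g\Bigr).
\]

Fix $\pi$. Starting from $Y_{m,i}=1$, define for $g=m,\dots,1$
\begin{align}
X_{g,i}&=Y_{g,i}+\kappa_{g,i}+\bigl((i-1)(k+2)+\pi_g(i)\bigr)\sigma_g,\label{X}\\
Y_{g-1,i}&=1+(\pi_g(i)-1)(\Gamma-1)\sigma_g+X_{g,i}.\label{Y}
\end{align}
Put $X_{g,i}$ on the lane edge $x_{g-1,i}y_{g,\pi_g(i)}$ and $Y_{g,i}$ on the lane edge $y_{g,\pi_g(i)}x_{g,i}$. If $0<Y_{g,i}<\sigma_g$, then
\[
0<X_{g,i}<k(k+2)\sigma_g<(\Gamma-1)\sigma_g,\qquad 0<Y_{g-1,i}<1+k(\Gamma-1)\sigma_g<\sigma_{g-1}.
\]
By induction, all these edges are partial. We now check~\eqref{law} at each kind of vertex, and set the remaining lane edges.

\begin{enumerate}
\item Let $j=\pi_g(i)$. The inflow of $y_{g,j}$ is $(k-j)(\Gamma-1)\sigma_g+X_{g,i}$, and the drain takes the first term. For each $i'<i$, the edge to $x_{g,i'}$ and the cascade's own tap at $(g,i')$ together take $(k+2)\sigma_g$. The early edge of its own tap at $(g,i)$ takes $j\sigma_g$, the extra taps take $\kappa_{g,i}$, and the lane edge takes $Y_{g,i}$. By~\eqref{X}, these amounts add up to $X_{g,i}$.

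\item For $g\geq1$, the inflow of $x_{g,i}$ is $(k-i)\sigma_g+Y_{g,i}$. If $g<m$, this equals the outflow by~\eqref{Y} for stage $g+1$. If $g=m$, put this amount on the drain, which is then partial.

\item By~\eqref{tap}, the taps deliver to $u_{i,0}$ and $u_{i,1}$ a total of
\[
F_i=\sum_{g=1}^m\bigl(\pi_g(i)+(k-i)(k+1)\bigr)\sigma_g<4k^2\sigma_1=D/\Gamma.
\]
A positive part of it enters $u_{i,0}$. Forward it along the path according to~\eqref{law}, so that $z_i$ receives $\Gamma F_i$. Put $D-\Gamma F_i$ on $x_{0,i}z_i$. All these edges are partial, and the inflow of $z_i$ equals $c(z_it)$.

\item By~\eqref{Y}, the outflow of $x_{0,i}$ is $D-\Gamma F_i+Y_{0,i}-1$, which lies in $[1,5k\sigma_0]$. Equations~\eqref{X} and~\eqref{Y} give
\[
Y_{g-1,i}-Y_{g,i}=\Gamma\sigma_g\pi_g(i)+1+\kappa_{g,i}+\bigl((i-1)(k+2)-(\Gamma-1)\bigr)\sigma_g.
\]
The sum of these differences over $g$ is $Y_{0,i}-1$. The terms $\Gamma\sigma_g\pi_g(i)$ cancel against those in $\Gamma F_i$, so the outflow equals $C_i$ for every $\pi$.\qed
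\end{enumerate}

\section{Proof of Theorem~\ref{upper}}\label{appB}

We may take $H$ to be an integer. Let $W=H^2$. Fix which vertices push and which pull, which can be done in $2^n$ ways. Consider a profile $r$ with a nonempty cell and with all marginal edges active. By Lemma~\ref{cells}, it suffices to list all such profiles. The set $A$ of active edges determines $r$, because $r_v$ is the position of the last active edge in the list of $v$, or $0$ if there is none. So we list candidates for $A$. Extra candidates do no harm, since every cell consists of stable flows.

For $e$ in the list of $v$, put $w_v(e)=c(e)$. For the other edges at $v$, put $w_v(e)=-a_vc(e)$ if $v$ pushes and $w_v(e)=-c(e)/a_v$ if $v$ pulls. Then $|w_v(e)|\leq W$, and $w_v(e)\geq1$ on the list. Equation~\eqref{law} says that $\sum_{e\ni v}w_v(e)f(e)/c(e)=0$. For $f$ in the cell, the vector $f/c$ differs from the indicator of $A$ on at most $n$ edges. Hence
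\begin{equation}\label{balance}
\sum_{v\in V}|b_v|\leq2nW,\qquad\text{where } b_v=\sum_{e\in A,\ e\ni v}w_v(e).
\end{equation}

A \emph{frame} consists of a set $F\subseteq E$ and integers $l_v\geq0$ for $v\in V$. It is \emph{correct} if $A\subseteq F$ and $l_v\leq r_v$ for all $v$. An edge of $F$ is \emph{undecided at $v$} if it is in the list of $v$ in a position greater than $l_v$. The \emph{width} of the frame is the largest number of edges undecided at one vertex.

In a correct frame, $v$ admits all its edges in $F$ that are not undecided at $v$. Among the undecided ones it admits an initial segment, whose length we denote by $\zeta_v$. Given $\zeta_v$, we can \emph{settle} $v$: delete from $F$ its undecided edges after that segment, and, if $\zeta_v>0$, raise $l_v$ to the position of the last edge of the segment. The frame stays correct, and no edge remains undecided at $v$.

\begin{lemma}\label{round}
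Let $\lambda_0=128W^2$, and let $\lambda\geq\lambda_0$ be a power of two. From a frame of width at most $\lambda^4$ one can compute, without knowing $r$, at most $\lambda^{5\lambda_0n/\lambda}$ frames of width at most $(\lambda/2)^4$, in polynomial time for each. If the given frame is correct, then so is one of the new frames.
\end{lemma}

\begin{proof}
Assume that the given frame is correct. We describe a procedure that uses a small amount of advice about $r$, and then we try all possible advice.

\medskip\noindent\emph{Step 1: sampling.}
For $e\in F$ incident with $v$, let $\chi_v(e)=1$ if the \emph{other} end of $e$ admits it, and $\chi_v(e)=0$ otherwise. For $\rho$ between $0$ and the length of the list of $v$, define
\[
B_v(\rho)=\sum_e w_v(e)\chi_v(e).
\]
The sum is over the edges of $F$ at $v$ that are outside the list of $v$ or in a position at most $\rho$. The function $B_v$ is nondecreasing, and $B_v(r_v)=b_v$.

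Let $S$ contain each vertex of $V$ independently with probability $1/\lambda$. Define $\widehat B_v$ by the same sum, with one change: if $e$ is undecided at its other end $u$, replace $\chi_v(e)$ by $\lambda\chi_v(e)$ when $u\in S$, and by $0$ when $u\notin S$. In all other terms $\chi_v(e)=1$. So $\widehat B_v$ can be computed from $S$ and the numbers $\zeta_u$ for $u\in S$.

Let $d_v$ be the number of edges at $v$ that are undecided at their other end. Then $\sum_vd_v\leq n\lambda^4$. Each such edge contributes an error of mean zero and variance at most $W^2\lambda$. Since $G$ is simple, the errors of the edges in the list of $v$ are independent, and so are the errors of the edges outside it. Apply Kolmogorov's maximal inequality to the first family and Chebyshev's inequality to the second, each with threshold $\lambda^3/2$. This gives
\[
\Pr\Bigl[\max_\rho|\widehat B_v(\rho)-B_v(\rho)|>\lambda^3\Bigr]\leq 4W^2d_v/\lambda^5.
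\]
Let $T$ be the set of vertices for which this event occurs or $|b_v|>\lambda^3$. By~\eqref{balance},
\[
\mathbb E\bigl[|S|+|T|\bigr]\leq n/\lambda+4W^2n/\lambda+2Wn/\lambda^3\leq7W^2n/\lambda.
\]
Fix an $S$ for which $|S|+|T|\leq7W^2n/\lambda$. The advice includes $S$, $T$, and $\zeta_v$ for their members.

\medskip\noindent\emph{Step 2: using the estimates.}
Make the following changes simultaneously.
\begin{enumerate}
\item Settle every $v\in T$.
\item For $v\notin T$, raise $l_v$ to the largest $\rho>l_v$ with $\widehat B_v(\rho)<-2\lambda^3$, if there is one.
\item For $v\notin T$, delete from $F$ every edge of the list of $v$ whose position $\rho$ satisfies $\widehat B_v(\rho)>2\lambda^3$.
\end{enumerate}
In point~2 we have $B_v(\rho)<-\lambda^3\leq B_v(r_v)$, so $\rho<r_v$. In point~3 we similarly have $\rho>r_v$. Thus the new frame is correct. From now on, ``undecided'' refers to the new frame, while $B_v$ keeps its meaning.

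Call a pair $(v,e)$ \emph{open} if $e$ is undecided at $v$ and its other end admits it. If $e$ is undecided at $v$, then $v\notin T$ and the position $\rho$ of $e$ satisfies $|B_v(\rho)|\leq3\lambda^3$. At the position of each open pair, $B_v$ increases by at least $1$. So each vertex is in at most $6\lambda^3+1$ open pairs, and there are at most $7n\lambda^3$ in all.

\medskip\noindent\emph{Step 3: double counting.}
Let $\zeta'_v$ be the number of edges undecided at $v$ that $v$ admits. Consider such an edge $e$, with other end $u$. If $u$ admits $e$, then $(v,e)$ is open. Otherwise $e$ is undecided at $u$, because the frame is correct, and so $(u,e)$ is open. This assignment of open pairs is injective: the first case concerns edges that both ends admit, and the second concerns edges that exactly one end admits. Therefore $\sum_v\zeta'_v\leq7n\lambda^3$.

It follows that $T'=\{v:\zeta'_v>(\lambda/2)^4\}$ has at most $112n/\lambda$ members. Add $T'$ and these numbers $\zeta'_v$ to the advice. Simultaneously settle the vertices of $T'$ and, at every other vertex, delete all but the first $(\lambda/2)^4$ undecided edges. The resulting frame is correct.

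\medskip\noindent\emph{Step 4: trying all advice.}
For any well-formed advice, true or not, the procedure returns a frame of width at most $(\lambda/2)^4$. The advice we need is a subset of $V\times\{1,2,3\}\times\{0,\dots,\lambda^4\}$, where the middle coordinate names one of $S,T,T'$. Its size is at most $119W^2n/\lambda\leq\lambda_0n/\lambda$. A set of size $U$ has at most $(eU/x)^x$ subsets of size at most $x$, for real $0<x\leq U$. With $U\leq6n\lambda^4$ and $x=\lambda_0n/\lambda$, this is at most $\lambda^{5\lambda_0n/\lambda}$.
\end{proof}

Start with the correct frame $F=E$, $l_v=0$, and with the least power of two $\lambda$ such that $\lambda^4\geq n$. While $\lambda\geq\lambda_0$, apply Lemma~\ref{round} to every current frame and halve $\lambda$. The logarithm of the final number of frames is at most
\[
5\lambda_0n\sum_{j:\ 2^j\geq\lambda_0}j2^{-j}=O(n\log\lambda_0).
\]
Each final frame has width less than $\lambda_0^4$. For each of them, try all values of $(\zeta_v)_{v\in V}$, of which there are at most $\lambda_0^{4n}$. A correct frame and the true values determine $A$. Since $\lambda_0=128H^4$, we have listed $H^{O(n)}$ candidates, in time $H^{O(n)}L^{O(1)}$.\qed

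\section{Proof of Theorem~\ref{hard}}\label{appC}

Take a 3-CNF formula with $N$ clauses, where $N$ is large. Let $b$ be an integer with $1\leq b\leq\frac14\log N$, to be chosen at the end. Put $q=2^b$ and $k=q^2$. We first show how to store data in a permutation.

\begin{lemma}\label{store}
There are explicit maps $\nu_1,\dots,\nu_{k/4}:[k]\to\{0,1\}^b$ with the following property. For all $\eta_1,\dots,\eta_{k/4}\in\{0,1\}^b$, some permutation $\pi$ of $[k]$ satisfies $\nu_i(\pi(i))=\eta_i$ for all $i\leq k/4$.
\end{lemma}

\begin{proof}
Identify $\{0,1\}^b$ with $\mathbb F_q$ and $[k]$ with $\mathbb F_q^2$. Choose distinct pairs $(\alpha_i,\beta_i)\in\mathbb F_q^2$, and set $\nu_i(x,y)=y-\alpha_ix^2-\beta_ix$. The sets $\nu_i^{-1}(\eta_i)$ are graphs of distinct polynomials of degree at most two. Each has $q$ points, and any two share at most two points. By the Cauchy--Schwarz inequality, the union of any $h$ of them, $1\leq h\leq q^2/4$, has at least
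\[
\frac{(hq)^2}{hq+2h(h-1)}=\frac{hq^2}{q+2h-2}\geq h
\]
points. Hall's theorem gives distinct representatives, which we extend to a permutation.
\end{proof}

\subsection*{From Clauses to Tests}

For each occurrence of a variable, take two $0/1$ unknowns $\xi,\bar\xi$ with $\xi+\bar\xi=1$. Link it to the next occurrence $\xi'$ of the same variable by $\bar\xi+\xi'=1$. For each clause, require that the unknowns representing its literals, together with two new unknowns, add up to $3$. This system is solvable exactly when the formula is satisfiable. It has at most $8N$ unknowns and between $N$ and $7N$ equations. Each equation has at most five unknowns, and each unknown is in at most three equations.

Split the unknowns into \emph{groups} of $b$ and the equations into \emph{bundles} of $b$, allowing one smaller part of each kind. A group \emph{meets} a bundle if one of its unknowns occurs there. A group meets at most $3b$ bundles, and a bundle meets at most $5b$ groups. Greedily color the groups with $15b^2$ colors so that groups meeting a common bundle get different colors. Cut each color class into as few \emph{batches} of at most $k/4$ groups as possible. The number of batches is $J\leq4\lceil8N/b\rceil/k+15b^2$. Since $k\leq\sqrt N$,
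\begin{equation}\label{size}
kJ=O(N/b).
\end{equation}

Multiply the equations of a bundle $Q$ by $1,8,8^2,\dots$ and add them. There are no carries in base $8$, so the bundle is equivalent to a single equation $\sum_Ph_{Q,P}(\eta_P)=T_Q$. Here $P$ ranges over the $d_Q\geq1$ groups that meet $Q$, and $\eta_P\in\{0,1\}^b$ is the assignment to $P$, with surplus bits ignored. The numbers $T_Q$ and $h_{Q,P}(\eta_P)$ are integers in $[0,8^b)$. Replace this equation by two \emph{tests}:
\[
\sum_P\bigl(1+h_{Q,P}(\eta_P)\bigr)\leq d_Q+T_Q,\qquad
\sum_P\bigl(8^b-h_{Q,P}(\eta_P)\bigr)\leq d_Q8^b-T_Q.
\]
Let $M=8^b+1$. Each test $\tau$ has the form $\sum_Pw_{\tau,P}(\eta_P)\leq T_\tau$, with $T_\tau\geq1$ and weights in $[1,M-1]$. Corresponding weights in the two tests of a bundle add up to $M$.

\subsection*{From Tests to a Network}

Take one or more cascades with parameters $k$ and $\sigma=2kbM$, glued at $s$ and $t$. All stages except the last one of each cascade are called \emph{working} stages. We use $J$ working stages, one for each batch. Give the groups of a batch distinct indices $i(P)\leq k/4$, and write $g(P)$ for their stage. Extend the network as follows.
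\begin{enumerate}
\item For each test $\tau$, create vertices $v_\tau$ and $v'_\tau$. For each group $P$ in $\tau$, add a tap at $(g(P),i(P))$ with ceiling $M$, weights $w(j)=w_{\tau,P}(\nu_{i(P)}(j))$, and heads $v_\tau,v'_\tau$.
\item Set $c(v_\tau v'_\tau)=5bkM$ and $c(v'_\tau t)=T_\tau+M\sum_P(k-i(P))$, where $P$ ranges over the groups in $\tau$.
\item Create a vertex $o$ and an edge $ot$. Give an edge to $o$ to every $x_{g,i}$ with $g\geq1$ and to every head of a tap, as its last choice. All these edges have capacity $1$.
\item For each working stage $g$, subdivide the drain of each $x_{g,i}$ by a vertex $x'_{g,i}$, keeping the capacity on both halves. Create a vertex $d$ and edges $sd$ and $dx'_{g,i}$ of capacity $1$. The edge from $d$ is the last choice of $x'_{g,i}$.
\item Give all new vertices gain $1$. Set $p(sd)=p(ot)=1$, and let all other prices be $0$.
\end{enumerate}

The network is acyclic. It is simple, because a test contains at most one group of each batch. A stage has at most $(k/4)\cdot6b$ extra taps, so their ceilings add up to at most $\sigma$. The extra taps at each $(g,i)$ come in pairs whose weights add up to $M$. Thus Lemma~\ref{cascade} applies, and we take the capacities $C_i$ from it.

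\medskip\noindent\emph{Satisfiable $\to$ a stable flow of cost zero:}

Take an assignment $(\eta_P)$ that passes all tests. By Lemma~\ref{store}, choose permutations for the working stages such that $\nu_{i(P)}(\pi_{g(P)}(i(P)))=\eta_P$ for every $P$. Choose the permutations of the other stages arbitrarily. Use the values from Lemma~\ref{cascade}, with both halves of each subdivided drain saturated, and put zero on all edges at $o$ and $d$. Forward the flow in the taps of $\tau$ along $(v_\tau,v'_\tau,t)$. The first edge has enough capacity for all the early edges. By~\eqref{tap}, the second carries
\begin{equation}\label{testflow}
\sum_Pw_{\tau,P}(\eta_P)+M\sum_P(k-i(P)),
\end{equation}
which is at most $c(v'_\tau t)$ because the test is passed. So this is a flow of cost zero.

Extend the profiles $r^\pi$ as follows. The vertices $v_\tau$ and $v'_\tau$ push with cutoff $1$, and $o$ pushes with cutoff $0$. The vertices $x'_{g,i}$ pull with cutoff $1$, and $d$ pulls with cutoff $0$. Then all edges at $o$ and $d$ are inactive, and the flow lies in the cell. It is stable by Lemma~\ref{cells}.

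\medskip\noindent\emph{A stable flow of cost zero $\to$ satisfiable:}

Let $f$ be stable with $f(sd)=f(ot)=0$. By~\eqref{law}, all edges at $d$ and $o$ are empty. Fix a working stage $g$.

First, each $y=y_{g,j}$ fills its outgoing edges in order of preference. Indeed, suppose that $yv$ is unsaturated and that $y$ uses a worse edge. If $v=t$, then $(y,t)$ blocks $f$. Otherwise $v$ has an edge to $o$, and $(y,v,o,t)$ blocks $f$. In particular, $y$ has at most one partial outgoing edge.

Second, the drain of $x_{g,i}$ is saturated, since otherwise $(s,d,x'_{g,i},t)$ blocks $f$. The outflow of $x_{g,i}$, and hence its inflow, is therefore at least $(k-i)\sigma_g+1$. It is at most
\[
(k-i)\sigma_g+1+k(\Gamma-1)\sigma_{g+1}<(k-i+1)\sigma_g.
\]
All edges entering $x_{g,i}$ have capacity $\sigma_g$, so at least one of them is partial.

These two facts show that the partial edges from the vertices $y_{g,j}$ to the vertices $x_{g,i}$ form a perfect matching, say $y_{g,\pi_g(i)}x_{g,i}$ for $i\in[k]$. By the first fact, \eqref{tap} applies. Define $\eta_P=\nu_{i(P)}(\pi_{g(P)}(i(P)))$. Since no flow enters $o$, the edge $v'_\tau t$ carries the amount~\eqref{testflow}. Its capacity constraint says that test $\tau$ is passed. So the formula is satisfiable.

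\subsection*{The Parameters}

There are $O(N/b)$ tests, and in both cases below the construction takes polynomial time.

For part~1, we may assume $a>1$ by reversal. Let $b=\lfloor\frac14\log N\rfloor$. Use one cascade, with $m=J+1$ and the least admissible $\ell$, which is $O(b)$ for fixed $a$. All numbers have polynomial length. By~\eqref{size}, $n=O(kJ+k\ell+N/b)=O(N/\log N)$. Hence $n^{\delta n}=2^{O(\delta N)}$, and an algorithm with a small enough $\delta$ would contradict ETH.

For part~2, use $J$ cascades, each with $m=2$, $\ell=1$ and $a=(k+1)^2+1$. Each has $O(k)$ vertices, and all capacities and gains are positive integers of size $2^{O(b)}$. So there is an absolute constant $C\geq2$ such that $N/b\leq n\leq CN/b$ and the height is at most $2^{Cb}$.

For fixed $H\geq H_0=2^C$, take $b=\lfloor(\log H)/C\rfloor$. The height is at most $H$, and $H^{\delta n}\leq2^{2Cb\delta n}\leq2^{2C^2\delta N}$. For the last claim, take $b=\lfloor(\log N)/(2C)\rfloor$. The height is at most $\sqrt N\leq n$, and $n^{\delta n}=2^{O(\delta N)}$. In both cases an algorithm with a small enough absolute $\delta$ would contradict ETH.\qed

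\section{Examples}

\begin{example}\label{excascade}
Consider the cascade with $k=2$, $m=\ell=1$, $a=10$ and $\sigma=2$. Here $D=320$, and each edge $x_{0,i}y_{1,j}$ has capacity $18$. The two permutations give the following amounts.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{identity} & \multicolumn{2}{c|}{transposition}\\ \hline
lane $i$ & 1 & 2 & 1 & 2\\ \hline
$f(x_{0,i}y_{1,1})$ & 3 & 18 & 18 & 11\\
$f(x_{0,i}y_{1,2})$ & 0 & 13 & 5 & 0\\
flow $F_i$ in the tap & 8 & 4 & 10 & 2\\
$f(x_{0,i}z_i)=320-10F_i$ & 240 & 280 & 220 & 300\\ \hline
outflow of $x_{0,i}$ & 243 & 311 & 243 & 311\\ \hline
\end{tabular}
\end{center}
The same capacities $C_1=243$ and $C_2=311$ therefore support both permutations.
\end{example}

\begin{example}\label{exunit}
The following network has $n=3k$ vertices, all capacities equal to $1$, and at least $k!$ isolated stable flows. Let $i,j,l$ range over $[k]$.
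\begin{enumerate}
\item Vertex $x_i$ has gain $k+2$ and edges to $w_1,y_1,\dots,y_k$, ranked in this order.
\item Vertex $y_j$ has gain $1$, an edge from $s$, and edges to $w_1,\dots,w_{k-j+1},x_j$, ranked in this order.
\item Vertex $w_l$ has gain $1/(3k)$ and an edge to $t$.
\end{enumerate}
For a permutation $\pi$, let all vertices push, with marginal edges $x_iy_{\pi(i)}$, $y_jx_j$ and $w_lt$. Equation~\eqref{law} at $y_j$ says that its incoming and outgoing marginal edges carry the same amount $\theta_j$. At $x_i$ it says that $(k+2)\theta_i=\pi(i)+\theta_{\pi(i)}$. As in Theorem~\ref{three}, this system has a unique solution, which lies in $(0,1)^k$. The inflow of $w_l$ lies in $[1,2k]$, so $w_lt$ is partial as well. By Lemmas~\ref{cells} and~\ref{isolated}, each $\pi$ gives a different isolated stable flow.
\end{example}

\end{document}
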